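# Stability of Multi-HIGS Feedback Loops Is Undecidable, Even for One Fixed Stable Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that no algorithm decides the stability of a linear plant in feedback with a multi-HIGS, that is, a parallel connection of hybrid integrator-gain systems (HIGS). This holds for one fixed, stable, strictly proper multivariable plant with rational coefficients. The only input to the algorithm is a rational number that scales the parameters of some of the HIGS elements. To each Turing machine we assign a value of this number. The loop is globally exponentially stable if the machine halts from every configuration, and it has an exponentially growing solution otherwise. Hence every sound stability test that always terminates is conservative for this plant. The plant is not negative imaginary, and the number of HIGS elements is fixed but large. The case of a single HIGS is not settled.

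## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) is an integrator whose output is confined to a sector determined by its input [2]. It produces a continuous control signal with less phase lag than a linear integrator, and it can meet overshoot specifications that no linear controller meets [3]. The price is that the eigenvalue and Nyquist tests no longer apply.

Much of the HIGS literature seeks a replacement for these tests. Frequency-domain conditions related to the circle criterion are given in [2], [4]. Linear matrix inequalities (LMIs) for piecewise quadratic Lyapunov functions are less conservative [4]. These conditions are sufficient only.

For negative imaginary (NI) plants [5] the situation is much better. Shi, Nikooienejad, Petersen and Moheimani [1] proved that a multi-HIGS is a nonlinear NI system. They concluded that a minimal NI plant $G(s)$ is stabilized by a multi-HIGS with suitable integrator frequencies whose gain matrix satisfies $K_h^{-1}-G(0)>0$. Related results cover HIGS-based resonant controllers [6] and digital multi-HIGS control [7]. However, the nanopositioner used in [1] is itself NI only up to a certain frequency. This raises the question of whether the multi-HIGS loop of [1] has an exact stability test once the NI assumption is dropped.

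In this paper, we prove that it has none. We construct one stable plant with rational coefficients and a family of multi-HIGS controllers depending on one number $p$. For rational $p$, no algorithm separates the exponentially stable loops of this family from those with an exponentially growing solution (Theorem 1). Yet all eigenvalues of the DC loop gain $G(0)K_h$ are zero, and the loop is stable when every HIGS is replaced by its gain.

The closest earlier work is that of Blondel, Bournez, Koiran and Tsitsiklis [8]. They proved that global stability of discrete-time saturated linear systems is undecidable, and we follow them in reducing from Hooper's problem [10]. Stability is also undecidable for hybrid automata with piecewise constant derivatives [9]. We borrow the Cantor coding of stacks [11], the use of clocked registers in differential equations [12], and the history and uncomputation devices of reversible computing [13].

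These results do not transfer directly. A HIGS loop has no external clock, no resets or switching logic of the designer's choosing, and no saturation level to serve as a unit. The loop must therefore generate its own clock and do exact rational arithmetic in continuous time. When the machine halts, all solutions must decay, including the clock and those that start far from any encoded computation. Our construction rests on the exact response of a HIGS at a zero crossing, and on a clock whose amplitude grows only while the computation continues.

Section II gives preliminaries, and Section III treats a single HIGS. Section IV builds a clocked computing device from HIGS elements in parallel, and Section V programs it. Section VI proves the main result, and Section VII concludes. The proofs of several lemmas are in the Appendix.

*Notation:* $|\cdot|$ is the maximum norm or the induced matrix norm. The letter $c$ denotes positive constants that may change from line to line.

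## II. PRELIMINARIES

### A. HIGS and Multi-HIGS Loops

A HIGS has a gain $k>0$ and an integrator frequency $\omega>0$. A *response* to a locally Lipschitz input $e$ is a locally absolutely continuous function $u$ such that $u(t)$ lies between $0$ and $ke(t)$ for all $t$, and for almost all $t$,

$$\dot u=\omega e\qquad\text{unless}\qquad u=ke\ \text{ and }\ ke\dot e<\omega e^2 .\tag{1}$$

This is the model of [1], [2]. Responses are preserved by time shifts and by multiplying $e$ and $u$ by any real number. Multiplying both $k$ and $\omega$ by $p>0$ multiplies the response by $p$.

A *multi-HIGS loop* is the interconnection

$$\dot x=Ax+Bu,\qquad e=Cx,\tag{2}$$

where $u,e\in\mathbb R^N$ and $u_i$ is a response to $e_i$ of a HIGS with parameters $(k_i,\omega_i)$. We write $K_h=\operatorname{diag}(k_i)$ and $G(s)=C(sI-A)^{-1}B$.

The loop is *exponentially stable* if there are $c,\epsilon>0$ such that all solutions satisfy $|x(t)|\le ce^{-\epsilon t}|x(0)|$. Since $|u_i|\le k_i|e_i|$, the HIGS states then decay as well.

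### B. Two Known Results

A configuration of a Turing machine consists of any state and any two-sided infinite tape. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise. By compactness, a machine with arbitrarily long runs is immortal. In particular, the mortal machines can be enumerated.

**Fact 1** (Hooper [10]). No algorithm decides whether a given Turing machine is mortal.

**Fact 2** (Leshno, Lin, Pinkus and Schocken [14]). Let $\psi:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Then linear combinations of the functions $v\mapsto\psi(f^Tv+f_0)$ approximate every continuous function uniformly on any given compact set.

By continuity, the coefficients in Fact 2 can be taken rational.

## III. A SINGLE HIGS

Until the proof of Theorem 1, every HIGS has gain one. We call $d=e-u$ its *defect*. The defect lies between $0$ and $e$, and it vanishes in the gain mode.

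### A. Basic Estimates

**Lemma 1.** Consider a HIGS with gain one and frequency $\omega$.

(a) Each input and admissible initial value have exactly one response. Responses $u,\tilde u$ to inputs $e,\tilde e$ satisfy
$$|u-\tilde u|(t)\le|u-\tilde u|(t_0)+\big(1+2\omega(t-t_0)\big)\sup_{[t_0,t]}|e-\tilde e| .$$

(b) Almost everywhere on $\{d\ne0\}$, we have $\frac{d}{dt}|d|=(\dot e/e-\omega)|e|$.

(c) Let $e$ have Lipschitz constant $\ell$ on $[t-2/\omega,t]$. If $|e(t)|>6\ell/\omega$, then $d(t)=0$. In all cases, $|d(t)|\le6\ell/\omega$.

(d) Let $d$ and $d^+$ be defects for the inputs $e$ and $e+P$ on $[t-L,t]$, with any admissible initial values. Then
$$|d^+(t)-d(t)|\le(3+2\omega L)\sup_{[t-L,t]}|P|+\frac{|e(t)|}{\omega L}.$$

*Proof:* See Appendix.

**Lemma 2.** The loop (2) has a unique forward solution from each admissible initial state. If it has no nonzero bounded solution on $(-\infty,0]$, then it is exponentially stable.

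*Proof:* See Appendix.

### B. Exact Response at a Zero Crossing

A signal is *free* on an interval if it has the form $\alpha_1e^{-t}+\alpha_2e^{-2t}$ there. For a frequency $\omega$, put $\kappa=\omega/(\omega+2)$ and $\lambda=\log(1/\kappa)$.

**Lemma 3.** Let the input be free and not identically zero on an interval containing $[t_0,t_0+\lambda]$. Suppose that it vanishes at $t_0$ and that $d=0$ at the start of the interval. Then, on this interval, $d$ vanishes outside $(t_0,t_0+\lambda)$ and has one sign inside. Moreover,

$$\int e^{t}d\,dt=m_1\alpha_1,\qquad \int e^{2t}d\,dt=\frac{\lambda-\sinh\lambda}{1-\kappa}\,\alpha_2,\tag{3}$$

where $m_1>0$ depends only on $\omega$.

*Proof:* See Appendix.

Thus the second integral is exactly linear in $\alpha_2$, although the time of the crossing depends on $\alpha_2$. This is the source of exact arithmetic below.

## IV. A CLOCKED MULTI-HIGS

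In this section, we build a loop from linear filters driven by defects. Every HIGS input is a linear combination of filter states, so the loop has the form (2). It consists of a clock, eleven pulse generators, and a vector $v$ of registers.

### A. The Clock

The clock has states $a,b$ and two HIGS, with frequencies $\omega_0,\omega_0'$ and defects $d_0,d_0'$. Both have the input $e_0$, where

$$\dot a=-a-\beta(d_0-d_0'),\qquad \dot b=-2b+2\beta(d_0-d_0'),\qquad e_0=a+b+\mu z.\tag{4}$$

Here $z$ is one of the registers, $\mu$ will be small, and $\omega_0'$ will be large. The *reduced clock* is (4) with $\mu=0$ and $d_0'$ deleted.

**Lemma 4.** There are a rational $\omega_0>0$ and a number $\beta_*\in(3,4)$ with the following properties.

(a) For $\beta=\beta_*$, the solution of the reduced clock through $(a,b)=(1,-1)$ satisfies $(a,b)(t+T_*)=-(a,b)(t)$, where $e^{2T_*}>84$. The zeros of $e_0$ are simple and $T_*$ apart, and $d_0=0$ on an interval before each zero. We call this solution the *reference orbit*.

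(b) For $\beta=\beta_*$, every nonzero solution of the reduced clock on $\mathbb R$ with $|(a,b)(t)|\le e^{|t|/2}$ for $t\le0$ is a shifted multiple of the reference orbit.

(c) Let $\mu=0$ and let $(\beta,\omega_0')$ be near $(\beta_*,\infty)$. The solution of (4) from $(1,-1)$ first returns to $e_0=0$ at a time $T$, in a state $-g(1,-1)$. As $(\beta,\omega_0')\to(\beta_*,\infty)$, this solution tends to the reference orbit, $d_0'\to0$, $T\to T_*$ and $g\to1$. There are rational pairs $(\beta,\omega_0')$ arbitrarily near this limit for which $g<1$.

*Proof:* See Appendix.

Before each zero of $e_0$ on the reference orbit, the *phase* $s=-a/b$ grows in proportion to $e^t$ until it reaches $1$. Choose a rational $s_0<1$ so close to $1$ that:

- $d_0=0$ from slightly before phase $s_0$ until phase $1$;
- for each $\theta\in[s_0,1]$, the signal $a+\theta b$ has only one zero per half period.

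The second requirement can be met because $a+\theta b$ is a small $C^1$ perturbation of $e_0$.

Choose a rational $\Delta>0$ such that $s_j=s_0(1+4\Delta)^j<1$ for $j\le12$. A *sweep* is a time interval in which the phase runs from $s_0$ to $s_{12}$. *Window $j$* is the part of a sweep from $s_j$ to $s_{j+1}$.

### B. Pulse Generators

For $j=1,\dots,11$, generator $j$ has three HIGS of frequency $\omega_1$ and one filter:

$$e_{ji}=\frac{a}{s_j}+(1+i\Delta)b\quad(i=0,1,2),\qquad \ddot P_j+3\dot P_j+2P_j=-h\,(d_{j0}-2d_{j1}+d_{j2}).\tag{5}$$

Consider a sweep in which $d_0=d_0'=0$ and the generator defects start at zero. After a time shift and a scaling, $b=e^{-2t}$ and $\sigma:=s/s_j=e^t$. Then $e_{ji}=(1+i\Delta)e^{-2t}-e^{-t}$.

Write the contribution of this sweep to $P_j$ as $b\,\pi(\sigma)$. Equation (5) becomes
$$\pi''(\sigma)=-h(d_{j0}-2d_{j1}+d_{j2}),$$
so $\pi$ is the same $C^1$ function for every $j$ and every sweep. By Lemma 3, each $-d_{ji}/m_1$ is a probability density in $\sigma$. Its support is an interval $J_i$ that shrinks to the point $1+i\Delta$ as $\omega_1\to\infty$.

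By (3), both $\int\pi''\,d\sigma$ and $\int\sigma\pi''\,d\sigma$ vanish. Hence $\pi$ is exactly zero after $J_2$, and it is exactly affine between the intervals $J_i$. As $\omega_1\to\infty$ and $hm_1\Delta\to1$, it tends uniformly to the tent of height one on $[1,1+2\Delta]$. We fix a large rational $\omega_1$ and a rational $h$ such that

$$\pi=0\text{ outside }[1,1+\tfrac52\Delta],\qquad |\pi|\le0.1\text{ on }J_0\cup J_2,\qquad|\pi-1|\le0.1\text{ on }J_1.\tag{6}$$

A solution of (4), with any signal $z$, is called *$\varepsilon$-regular* on an interval if the following holds after a time shift and a scaling. The triple $(a,b,d_0)$ is within $\varepsilon$ of the reference orbit, and $|d_0'|$, $|\mu z|$, $|\mu\dot z|$, $|\beta-\beta_*|$ and $1/\omega_0'$ are at most $\varepsilon$.

**Lemma 5.** If $\omega_1$ is large enough, there is $\varepsilon_0>0$ with the following property. Let a solution be $\varepsilon_0$-regular on an interval containing two consecutive sweeps. Then all generator defects vanish between the sweeps, and $d_0=d_0'=0$ in the second sweep.

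*Proof:* By (4), the signals $a$, $b$ and $e_0$ are $C^1$-close to those of the reference orbit. Between the sweeps, the inputs $e_{ji}$ are therefore bounded away from zero and have bounded derivatives. Lemma 1(c) gives $d_{ji}=0$ there. It also gives $d_0'=0$ in the second sweep.

On a slightly longer interval than this sweep, $|e_0|$ is decreasing and bounded away from zero, and $|d_0|$ is initially small. By Lemma 1(b), $d_0$ reaches zero before the sweep begins and stays there. ∎

### C. Neurons and Registers

A *neuron* belongs to one window $j\le9$. It has a rational read vector $f$, bias $f_0$ and write vector $w$. Put

$$q=f^Tv+(f_0-\tfrac12)b,\qquad e=q+K_0(P_{10}-P_{11}),\tag{7}$$

where the rational number $K_0\ge1$ is chosen in Lemma 8.

The neuron has two pairs of HIGS. Their frequencies $\omega_2$ and $\omega_3$ correspond, as in Section III-B, to a rational $\kappa$ near $1$ and to $\kappa^2$. In each pair, one element has input $e$ and defect $d_i$. Its *twin* has input $e+P_j$ and defect $d_i^+$. With $\lambda=\log(1/\kappa)$, the output of the neuron is

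$$o=\frac{(1-\kappa^2)(d_3^+-d_3)-2(1-\kappa)(d_2^+-d_2)}{2(2\sinh\lambda-\sinh2\lambda)}.\tag{8}$$

All coefficients in (8) are rational. The registers obey

$$\dot v=-2v+\sum_{\text{neurons}}w\,o.\tag{9}$$

While $P_j=0$, twins with equal states remain equal, so the output is zero whatever $e$ does.

Suppose that window $j$ starts with zero defects, that $P_j=b\pi(s/s_j)$, and that $P_{10}=P_{11}=0$. Suppose also that $b$ is free and that $\xi=f^Tv/b+f_0$ is constant. The two inputs are then
$$b(\xi-\tfrac12)\qquad\text{and}\qquad b(\xi-\tfrac12+\pi).$$
For large $\omega_3$, Lemma 1(c) shows that an input proportional to $e^{-2t}$ has zero defect after time $2/\omega_3$. We take this time so short that the output ends before phase $s_j(1+3\Delta)$. We also require it to be shorter than the rest of the window.

By time invariance and scaling, the neuron adds $w\,\psi(\xi)$ to $v/b$, for one fixed function $\psi$. This function is continuous by Lemma 1(a). If $\omega_3$ is large enough, then

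$$\psi(\xi)=\psi(0)+\xi\quad\text{for }|\xi|\le\tfrac14,\qquad \psi(\xi)=0\quad\text{for }|\xi|\ge\tfrac34.\tag{10}$$

To see this, note first that $d_2=d_3=0$. Wherever $|\xi-\frac12+\pi|\ge0.15$, the logarithmic derivative of the twins' input is bounded independently of $\xi$. By Lemma 1(b), no defect arises there. By (6), this settles the case $|\xi|\ge\frac34$.

For $|\xi|\le\frac14$, the twins' input has exactly two zeros. One lies in each affine part of $\pi$, at a uniform distance from the ends of that part. On these parts the input is free, with $\alpha_2$ equal to $\xi$ plus a constant. By (3), each crossing contributes
$$\big[(2\lambda-\sinh2\lambda)-2(\lambda-\sinh\lambda)\big]\alpha_2=(2\sinh\lambda-\sinh2\lambda)\,\alpha_2$$
to the integral of the numerator of (8) against $e^{2t}$. This proves (10). The second pair of HIGS is there to cancel the irrational number $\lambda$.

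A *layer* is a finite sum $\sum w\,\psi(f^Tv+f_0)$ with rational coefficients. In one window we can add any layer to $v/b$, provided that the registers being read are not also being written. Layers are bounded and have the following properties.

- **Approximation.** By Fact 2, layers approximate any continuous map on a compact set.
- **Identity.** For small rational $\delta$, the layer with components $I(v)_l=(\psi(\delta v_l)-\psi(0))/\delta$ equals $v$ on any prescribed bounded set.
- **Gating.** If $|\delta y|\le\frac18$, then $(\psi(\theta+\delta y)-\psi(\theta))/\delta$ equals $y$ for $|\theta|\le\frac18$ and equals $0$ for $\theta\ge1$.

## V. THE PROGRAMMED LOOP

### A. A Piecewise Affine Map with One Parameter

**Lemma 6.** There are disjoint compact sets $Q_1,\dots,Q_r\subset\mathbb R^D$, compact sets $Q_i^\circ\subset[0,1]^D\cap\operatorname{int}Q_i$, and maps $\varphi_i(\xi)=E_i\xi+n_i+p\,n_i'$ with rational $E_i,n_i,n_i'$, such that the following hold.

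(a) For $p\in[0,1]$, the linear maps $F_i:(R,R\xi)\mapsto(R,R\varphi_i(\xi))$ are invertible, and $|F_i^{-1}|\le5$.

(b) The sets $\bigcup_{p\in[0,1]}\varphi_i(Q_i)$ are pairwise disjoint.

(c) From a Turing machine $\mathcal M$ one can compute a rational $p(\mathcal M)\in(0,1)$ with the following properties, where $\varphi=\varphi_i$ on $Q_i$. If $\mathcal M$ has a run of $\nu\le\infty$ steps, then $\varphi$ has an orbit of length at least $\nu$ in $\bigcup Q_i^\circ$. If $\mathcal M$ is mortal, then $\varphi$ has no orbit $(\xi_k)_{k\le0}$ in $\bigcup Q_i$.

*Proof:* See Appendix.

### B. Description of the Program

The registers are $v=(X,Y,W,z',z)$. The vectors $X,Y\in\mathbb R^{D+1}$ carry the computation, $W$ is scratch space, and $z',z$ are scalars. In the description of the program, these letters denote the values divided by $b$. The first component of $X$ is called $R$.

Put
$$\mathcal X_i=\{R(1,\xi):\tfrac12\le R\le2,\ \xi\in Q_i\}.$$
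By Lemma 6(b), there is $\eta>0$ such that the closed $\eta$-neighbourhoods $\mathcal Y_i$ of $\bigcup_pF_i\mathcal X_i$ are disjoint. Let $\Lambda$ be a rational number near $-e^{2T_*}$, to be fixed below.

Choose layers $\theta_i$ with $|\theta_i|\le\frac18$ on $\mathcal X_i$ and $\theta_i\ge1$ on the other sets $\mathcal X_j$. Let
$$\Theta(X)=\big(\theta_1(X),\dots,\theta_r(X),\ I(X),\ p\,I(R)\big).$$
Each $F_iX$ is a fixed rational linear function of $(X,pR)$. By gating, there is a layer $\Gamma$, independent of $p$, such that $\Gamma(\Theta(X))=F_iX$ on $\mathcal X_i$. In the same way we obtain $\Theta'$ and $\Gamma'$ with $\Gamma'(\Theta'(Y))=\Lambda Y-F_i^{-1}Y$ on $\mathcal Y_i$.

The program $\Pi$ consists of the following nine steps, one in each window.

| Window | Step | Window | Step |
|---|---|---|---|
| 1 | $z'\leftarrow z'+\Phi(X,Y,z)$ | 6 | $X\leftarrow X+\Gamma'(W)$ |
| 2 | $W\leftarrow W+\Theta(X)$ | 7 | $W\leftarrow W-\Theta'(Y)$ |
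| 3 | $Y\leftarrow Y+\Gamma(W)$ | 8 | $Y\leftarrow Y-\Lambda^{-1}I(X)$ |
| 4 | $W\leftarrow W-\Theta(X)$ | 9 | $z\leftarrow z+\Lambda I(z')$ |
| 5 | $W\leftarrow W+\Theta'(Y)$ | | |

The program always restores $W$. The identity layer in step 9 is taken exact on $[-4,4]$, and that in step 8 on a sufficiently large box. Then, whenever $W=0$, $X\in\mathcal X_i$ and $|Y|\le\eta$, the program produces

$$X^+=\Lambda(F_iX+Y)-F_i^{-1}Y,\qquad Y^+=\Lambda^{-1}F_i^{-1}Y.\tag{11}$$

It remains to choose $\Phi$. Define the compact set
$$\mathcal G=\Big\{(R(1,\xi),\,0,\,z):\ 0.8\le R\le1.2,\ \ \xi\in\textstyle\bigcup Q_i^\circ,\ \ 0.9\le z\le3.1\Big\}.$$
Take a continuous function $\chi(X,Y,z)$ with values in $[0,3]$ such that:

- $\chi=0$ unless $X\in\bigcup\mathcal X_i$, $|Y|\le\eta$ and $z\ge\frac12$;
- on $\mathcal G$ we have $\chi\ge1$, with $\chi=3$ for $R\le0.9$ and $\chi=1$ for $R\ge1.1$.

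The numbers $p$ and $\Lambda$ occur only in write vectors. Hence the total changes of $X$, $Y$ and $z$ under $\Pi$ are bounded by a constant $c_1\ge4$ that is independent of $p$, $\Lambda$ and $\Phi$. Choose a layer $\Phi$ with $|\Phi-\chi|\le0.01$ for $|(X,Y,z)|\le c_1$.

Finally, take a rational pair $(\beta,\omega_0')$ with $g<1$ from Lemma 4(c). Put $\Lambda_b=-ge^{2T}$. Choose $\mu$ and $\Lambda$ rational such that

$$\mu':=(1-\Lambda_b)\mu\in[\,2(1-g),\,3(1-g)\,],\qquad \Lambda=\frac{\Lambda_b}{1+\mu'z_*}\ \text{ for some }z_*\in[\tfrac32,\tfrac52].\tag{12}$$

As $(\beta,\omega_0')\to(\beta_*,\infty)$, we have $\mu\to0$ and $\Lambda\to-e^{2T_*}$. Below, *near the limit* means that this pair is sufficiently near $(\beta_*,\infty)$. All estimates are uniform in $p\in(0,1]$.

### C. One Clock Cycle

A state is *synchronized* if $b\neq0$, the phase is $s_1$, all defects are zero, and all $P_j$ and $\dot P_j$ are zero. At a time $t_k$ when the state is synchronized, we write $v_k=v/b$ and $\rho_k=a^2/|b|=s_1^2|b|$.

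**Lemma 7.** Fix $K_0$ and $c_*$. Near the limit, a solution that is synchronized at $t_k$ with $|v_k|\le c_*$ is synchronized again in the next sweep, at a time $t_{k+1}\le t_k+2T_*$. Between these times, $|(a,b)|\ge c\rho_k$. Moreover,

$$v_{k+1}=\frac{\Pi(v_k)}{\Lambda_k},\qquad \frac{\Lambda}{\Lambda_k}=\frac{1+\mu'z_{k+1}}{1+\mu'z_*},\qquad \rho_{k+1}=g(1+\mu'z_{k+1})\rho_k,\tag{13}$$

where $|\Lambda_k|\ge80$ and $|\Lambda/\Lambda_k-1|\le10^{-3}$.

*Proof:* By uniqueness, it suffices to exhibit a solution with these properties.

Let $a$ and $b$ evolve with $d_0=d_0'=0$ until phase $s_{12}$. Then $P_j=b\pi(s/s_j)$. In window $j\le9$, only the neurons of that window have nonzero outputs, and they do not write to the registers that they read. Once their outputs have ended, every neuron input is proportional to $e^{-2t}$. So the next window starts with zero neuron defects. By induction, the nine windows replace $v_k$ by $\Pi(v_k)$.

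In windows 10 and 11, twins have equal inputs, and nothing is written. Throughout the sweep, $z/b$ and $\dot z/b$ are bounded. For small $\mu$, the modulus $|e_0|$ is therefore positive and decreasing. By Lemma 1(b), this confirms that $d_0=d_0'=0$.

After phase $s_{12}$, let all $P_j$ be zero. The neuron outputs then vanish and $\dot v=-2v$. Hence $(a,b+\mu z)$ solves (4) with $\mu=0$. It reaches $e_0=0$ with zero defects and then follows a multiple of the solution in Lemma 4(c). Near the limit, this solution is $\varepsilon_0$-regular.

Lemma 5 now confirms that the generators stay silent until the next window 1. It also shows that $d_0=d_0'=0$ from phase $s_0$ on. The neuron defects vanish during window 0, so the state is synchronized at phase $s_1$. Regularity gives the bounds on $t_{k+1}$ and $|(a,b)|$.

Put $\bar a=e^ta$, $\bar b=e^{2t}b$ and $\bar v=e^{2t}v$. Between the sweeps $\bar v$ is constant. By Lemma 4(c), $\bar a$ is multiplied by $-ge^T$, and $\bar b+\mu\bar z$ is multiplied by $\Lambda_b$. Therefore $\bar b$ is multiplied by
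$$\Lambda_k=\Lambda_b-\mu'z^+,$$
where $z^+$ is the last component of $\Pi(v_k)$. Since $z^+$ is bounded, the estimates on $\Lambda_k$ hold near the limit.

Finally, $z^+=\Lambda_kz_{k+1}$ gives $\Lambda_k=\Lambda_b/(1+\mu'z_{k+1})$. Together with $\rho=\bar a^2/|\bar b|$, this yields (13). ∎

## VI. STABILITY OF THE INTERCONNECTION

### A. Solutions Bounded in Backward Time

Stability concerns all initial states, and most of them are not synchronized. By Lemma 2, however, we only need to study solutions that are bounded in backward time.

**Lemma 8.** There are a rational $K_0\ge1$ and a number $c_*\ge4$ such that the following holds near the limit. Every nonzero solution that is bounded on $(-\infty,0]$ is synchronized in consecutive sweeps at times $t_k$, $k\le0$, where $t_k\to-\infty$ as $k\to-\infty$ and $|v_k|\le c_*$.

*Proof:* Extend the solution to $\mathbb R$, and define
$$M(t)=\sup_{t'\le t}e^{(t'-t)/2}|(a,b)(t')|,\qquad V(t)=\sup_{t'\le t}e^{(t'-t)/2}|v(t')|.$$
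Each filter state is the convolution of its input over the whole past, because the solution is bounded in backward time.

***Step 1. The clock dominates all other states.*** From (5) and $|d_{ji}|\le|e_{ji}|$ we get $|P_j|+|\dot P_j|\le cM$. Lemma 1(d) and (7)–(9) then give, for every $L>0$,
$$V\le c_LM+\frac cL(V+K_0M).$$
Here $c$ is independent of $L$ and $K_0$, and $c_L$ is independent of $K_0$. For $L\ge2c$, it follows that

$$V\le2\Big(c_L+\frac{cK_0}{L}\Big)M.\tag{14}$$

For fixed $K_0$, all filter states and their derivatives are thus bounded by a constant times $M$. In particular $M$ never vanishes, since otherwise the solution would be zero.

***Step 2. The clock is regular.*** Call $t$ a *record* if $|(a,b)(t)|=M(t)$. The supremum defining $M$ is attained, so there are arbitrarily negative records.

We claim that, for fixed $K_0$ and $\varepsilon$, near the limit the solution is $\varepsilon$-regular on $[t-4T_*,t+4T_*]$ for every record $t$. Suppose not, and take a sequence of counterexamples with parameters tending to the limit. Shift each record to $0$ and scale so that $M(0)=1$.

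By Step 1, these solutions are uniformly Lipschitz on compact intervals, and $\mu z,\mu\dot z\to0$. Lemma 1(c) gives $d_0'\to0$. By Lemma 1(a), a subsequence converges to a nonzero solution of the reduced clock with $|(a,b)(t)|\le e^{|t|/2}$ for $t\le0$. By Lemma 4(b), this limit is a shifted multiple of the reference orbit. This contradiction proves the claim.

On the reference orbit, $|(a,b)|$ is positive and $T_*$-periodic. So, for small $\varepsilon$, each record $t$ is followed by another in $(t+T_*,t+2T_*]$. Hence Lemma 5 applies to every pair of consecutive sweeps. Also, $M\le c_2|b|$ during sweeps, where $c_2$ depends only on the reference orbit.

By Section IV-B, each sweep makes a contribution to $P_j$ that ends within its own window. Thus $P_j=b\pi(s/s_j)$ in window $j$, and $P_j=0$ at all other times.

***Step 3. Twins coincide.*** By (14), during sweeps every neuron satisfies
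$$|q|\le c\Big(1+c_L+\frac{K_0}{L}\Big)|b|,$$
with $c$ independent of $L$ and $K_0$. Choose $L$, and then $K_0$, so that $|q|<0.9K_0|b|$.

By (6) and (7), the input $e$ then has opposite signs at the peaks of $P_{10}$ and $P_{11}$. So it vanishes at some time between them. At that time $P_j=0$ for $j\le9$, and all four HIGS states of the neuron are zero.

Therefore all twins coincide by the end of window 11. All neuron outputs then vanish until the next window 1, and the neuron defects vanish during window 0. The state is thus synchronized at phase $s_1$ of every sweep. The bound on $v_k$ follows from (14). ∎

### B. The Main Result

**Theorem 1.** There are rational matrices $A,B,C$, positive rational numbers $\bar\omega_1,\dots,\bar\omega_N$, a set $S\subset\{1,\dots,N\}$ and a number $\alpha>0$ with the following properties. For $p\in(0,1]$, let $\Sigma(p)$ be the multi-HIGS loop (2) with
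$$(k_i,\omega_i)=(p,\ p\bar\omega_i)\ \text{ for }i\in S,\qquad(k_i,\omega_i)=(1,\ \bar\omega_i)\ \text{ for }i\notin S.$$

1. Every eigenvalue of $A$ and of $A+BK_hC$ is $-1$ or $-2$. Every eigenvalue of $G(0)K_h$ is zero.
2. From each Turing machine $\mathcal M$ one can compute a rational $p\in(0,1)$ such that:
   - if $\mathcal M$ is mortal, then $\Sigma(p)$ is exponentially stable;
   - if $\mathcal M$ is immortal, then $\Sigma(p)$ has a solution with $|x(t)|\ge e^{\alpha t}$ for all $t\ge0$.

*Proof:* Take $K_0$ and $c_*$ from Lemma 8. Fix $(\beta,\omega_0')$ so near the limit that Lemmas 7 and 8 hold and $g>0.9$.

We first move $p$ into the controller. It occurs only in the terms $p\,I(R)$ of $\Theta$ and the corresponding term of $\Theta'$. Each is $p/\delta$ times the difference of two neuron outputs from the same window. Since $d_i^+-d_i=P_j-(u_i^+-u_i)$, the terms $P_j$ cancel in this difference. What remains is a fixed combination of HIGS outputs that are used nowhere else.

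Let $S$ index these elements. Multiplying their outputs by $p$ is the same as multiplying their gains and frequencies by $p$. The plant is now rational and independent of $p$.

To prove part 1, substitute $u=\theta K_he$ with an arbitrary scalar $\theta$. The driving terms in (4) and (5) vanish, as do the contributions of the elements in $S$. Every other neuron output becomes a multiple of some $P_j$. Hence $A+\theta BK_hC$ is block triangular, with eigenvalues $-1$ and $-2$ whose multiplicities do not depend on $\theta$. This gives $\det(I-\theta G(0)K_h)=1$ for all $\theta$, and part 1 follows.

For part 2, take $p=p(\mathcal M)$ from Lemma 6 and write $\chi_k=\chi(X_k,Y_k,z_k)$. Suppose that $|(X_k,Y_k,z_k)|\le c_1$. Then $|\Phi|\le3.01$, and (13) gives

$$|z'_{k+1}|\le\frac{|z_k'|+3.01}{80}.\tag{15}$$

If also $|z_k'|\le0.04$, then step 9 is exact, and

$$|z_{k+1}-\chi_k|\le\frac{|z_k|}{80}+0.054.\tag{16}$$

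These inequalities preserve the bounds $|z'_k|\le0.04$ and $|z_k|\le3.1$. Under those bounds,

$$|z_{k+1}-\chi_k|\le0.1.\tag{17}$$

***Case 1.*** $\mathcal M$ is mortal. Suppose that there is a nonzero bounded solution on $(-\infty,0]$. By Lemmas 7 and 8, it yields a bounded sequence $(v_k)_{k\le0}$ satisfying (13).

Since $W_{k+1}=W_k/\Lambda_k$, boundedness forces $W_k=0$. Taking suprema over $k$ in (13) gives $|(X_k,Y_k,z_k)|\le c_1$. Doing the same in (15) and then in (16) gives $|z_k'|\le0.04$ and $|z_k|\le3.1$. So (17) holds throughout.

Suppose that $\chi_k>0$ for some $k$. Then $z_k\ge\frac12$, and (17) gives $\chi_{k-1}>0$. By induction, $\chi_l>0$ for all $l\le k$, so (11) applies at all these steps. By Lemma 6(a), $|Y_{l+1}|\le|Y_l|/2$, and boundedness forces $Y_l=0$.

Write $X_l=R_l(1,\xi_l)$. Then (11) and (13) show that $(\xi_l)_{l\le k}$ is an orbit of $\varphi$ in $\bigcup Q_i$. This contradicts Lemma 6(c).

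Hence $\chi_k=0$ and $|z_k|\le0.1$ for all $k$. By (12) and (13),
$$\frac{\rho_{k+1}}{\rho_k}\le g\big(1+0.3(1-g)\big)<1.$$
Thus $\rho_k\to\infty$ as $k\to-\infty$, which contradicts boundedness. By Lemma 2, $\Sigma(p)$ is exponentially stable.

***Case 2.*** $\mathcal M$ is immortal. Let $(\xi_k)_{k\ge0}$ be an orbit of $\varphi$ in $\bigcup Q_i^\circ$. Start in a synchronized state with
$$X_0=(1,\xi_0),\qquad Y_0=0,\qquad W_0=0,\qquad z'_0=0,\qquad z_0=2.$$
We show by induction that $X_k=R_k(1,\xi_k)$, $(X_k,Y_k,z_k)\in\mathcal G$, $W_k=0$ and $|z_k'|\le0.04$.

These properties imply $|v_k|\le c_*$, so Lemma 7 applies. By (17), $0.9\le z_{k+1}\le3.1$. By (11) and (13), we have $Y_{k+1}=0$, $W_{k+1}=0$ and $X_{k+1}=R_{k+1}(1,\xi_{k+1})$, where
$$R_{k+1}=R_k\,\frac{1+\mu'z_{k+1}}{1+\mu'z_*}.$$
The last factor is within $10^{-3}$ of one. It exceeds one if $R_k\le0.9$, because then $z_{k+1}\ge2.9>z_*$. It is below one if $R_k\ge1.1$, because then $z_{k+1}\le1.1<z_*$. So $R_{k+1}\in[0.8,1.2]$. Together with (15), this completes the induction.

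Finally, (12) and (13) give

$$\frac{\rho_{k+1}}{\rho_k}\ge g\big(1+1.8(1-g)\big)>1.\tag{18}$$

Each cycle lasts at most $2T_*$, and $|x|\ge c\rho_k$ during cycle $k$. A multiple of this solution therefore satisfies $|x(t)|\ge e^{\alpha t}$, with $\alpha>0$ independent of $\mathcal M$. ∎

**Remark 1.** The factor $p$ can equally be placed in the columns of $B$ indexed by $S$. So part 2 also holds for one fixed multi-HIGS and a plant with one uncertain actuator gain.

**Remark 2.** The plant is not NI, so there is no conflict with [1]. Indeed, the DC gain of a nonzero, stable, strictly proper NI plant is symmetric and nonzero. The matrix $G(0)K_h$ would then have a nonzero eigenvalue.

### C. Consequences for Stability Tests

**Corollary 1.** Boundedness of all solutions, Lyapunov stability, asymptotic stability and exponential stability are each undecidable for multi-HIGS loops with rational data. This remains true for the fixed plant of Theorem 1, with a rational $p$ as the only input.

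*Proof:* Each property holds for $\Sigma(p(\mathcal M))$ exactly when $\mathcal M$ is mortal. Apply Fact 1. ∎

**Corollary 2.** Consider the loops $\Sigma(p)$ with rational $p\in(0,1]$.

(a) Any terminating algorithm that certifies only exponentially stable loops fails to certify infinitely many such loops.

(b) Any algorithm, terminating or not, that certifies only unstable loops fails to certify infinitely many loops with an exponentially growing solution.

(c) No total computable function of $p$ bounds the amplification $\sup|x(t)|/|x(0)|$ for all exponentially stable $\Sigma(p)$.

*Proof:* Finitely many missed values of $p$ could be stored in a table. In (a), this would give a decision procedure for mortality. In (b), it would enumerate the immortal machines, which also decides mortality because the mortal machines can be enumerated.

For (c), Case 2 above applies to finite runs as well. By (18), a run of $\nu$ steps produces an amplification of at least $c\vartheta^\nu$, with fixed $c>0$ and $\vartheta>1$. A computable bound on the amplification would give a computable bound on the run lengths of mortal machines. Mortality could then be decided by checking finitely many partial configurations. ∎

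Part (a) applies, for example, to every sound LMI test whose rational data are computed from the loop parameters.

## VII. CONCLUSION AND FUTURE WORK

Stability of a multi-HIGS loop is undecidable, even for one fixed stable multivariable plant and one rational tuning parameter. For general plants, the conservatism of terminating stability tests can therefore be reduced but not removed. An exact test must restrict the plant or the controller, as the NI assumption in [1] does.

The construction uses a large number of HIGS elements, which we have not tried to count or minimize. It does not settle whether stability is decidable with one or two elements. It also leaves open the case of plants that are NI on a prescribed frequency band.

## APPENDIX

**Proof of Lemma 1:**

(a) On a maximal interval where $e>0$, with left endpoint $t'$, put
$$u(t)=\min_{t'\le\tau\le t}\Big(e(\tau)+\omega\int_\tau^te\Big).$$
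If $t'$ is the initial time, include the candidate $u(t')+\omega\int_{t'}^te$ in the minimum. Define $u$ symmetrically where $e<0$, and put $u=0$ where $e=0$. This function is locally Lipschitz and satisfies (1).

The estimate is the usual one for play operators [15]. By (1), $\dot u-\omega e$ can be negative only when $u$ is at the upper end of the interval between $0$ and $e$. It can be positive only at the lower end.

Let $E=\sup|e-\tilde e|$. When $u-\tilde u>E$, the state $u$ is not at its lower end and $\tilde u$ is not at its upper end. So $y=u-\tilde u-\omega\int_{t_0}^{\,\cdot}(e-\tilde e)$ is nonincreasing whenever $y>(1+\omega(t-t_0))E$. This and symmetry give the estimate, and hence uniqueness.

(b) Where $d\neq0$, it has the sign of $e$, and $\dot d=\dot e-\omega e$.

(c) Suppose that $e(t)>6\ell/\omega$. On the whole interval, $e\ge\frac23e(t)$ and $\dot e<\omega e$. If $d$ never vanished there, $u$ would increase by at least $\frac43e(t)$, which is impossible. So $d$ vanishes somewhere, and by (b) it stays zero. The negative case is symmetric. The last claim follows from $|d|\le|e|$.

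(d) First consider two responses to the same input $e$. By (a), their distance $\delta$ is nonincreasing. If $\delta(t)>0$, then $|e|\ge\delta(t)$ on $[t-L,t]$, and the response nearer to zero integrates throughout. Hence $|e(t)|\ge\omega L\,\delta(t)$.

Now compare the response to $e+P$ with the response to $e$ that starts at the nearest admissible value. By (a), they differ by at most $(2+2\omega L)\sup|P|$. Adding the two estimates and $|P(t)|$ proves the claim. ∎

**Proof of Lemma 2:**

By Lemma 1(a), the integral form of (2) is a contraction in the supremum norm on intervals of a fixed short length. This gives existence and uniqueness. Lemma 1(a) also shows that locally uniform limits of solutions are solutions.

Suppose that for every integer $n$ some solution on $[-n,0]$ satisfies $\sup|x|=1$ and $|x(0)|>\frac12$. By the Arzelà–Ascoli theorem, there is then a nonzero bounded solution on $(-\infty,0]$. If there is no such solution, then for some $n$ all solutions satisfy
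$$|x(t)|\le\tfrac12\sup_{[t-n,t]}|x|\qquad\text{for }t\ge n.$$
Together with $|\dot x|\le c|x|$, this implies exponential stability. ∎

**Proof of Lemma 3:**

After a shift and a scaling, the input is $\tau-\tau^2$, where $\tau=e^{-t}$. Before $t=0$ its modulus decreases, so $d=0$ by Lemma 1(b). After $t=0$, the integrator mode gives $u=\omega(1-\tau)^2/2$. Hence
$$d=\frac{(1-\tau)(\tau-\kappa)}{1-\kappa},\qquad\kappa\le\tau\le1.$$
For $\tau\le\kappa$ we have $\dot e/e<\omega$, so $d$ stays zero.

The two integrals are $\int_\kappa^1d\,\tau^{-2}\,d\tau=:m_1>0$ and
$$\int_\kappa^1d\,\tau^{-3}\,d\tau=\frac{\frac12(\kappa^{-1}-\kappa)-\lambda}{1-\kappa}=\frac{\sinh\lambda-\lambda}{1-\kappa}.$$
Here $(\alpha_1,\alpha_2)=(1,-1)$. Under shifts and scalings, the integrals transform in the same way as $\alpha_1$ and $\alpha_2$. This proves (3). ∎

**Proof of Lemma 4:**

(a) Write $e=a+b$, $d=d_0$, $\omega=\omega_0$ and $\gamma=\beta-3\in[0,1]$. The reduced clock satisfies
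$$\dot e=-a-2b+\beta d,\qquad \ddot e+3\dot e+2e=\beta\dot d.$$
In the integrator mode this becomes

$$\ddot e-\gamma\dot e+(2+\beta\omega)e=0.\tag{19}$$

From $(1,-1)$ we obtain $e=e^{\gamma t/2}\sin(\nu t)/\nu$, where $\nu^2=2+\beta\omega-\gamma^2/4$.

On $(0,\pi/\nu)$, the function $e-\omega\int_0^te$ first increases and then decreases to a negative value. So the integrator mode ends at its unique zero $t_1$ in this interval, which depends continuously on $\beta$. At that time the state is
$$a_1=2e+\dot e,\qquad b_1=-(e+\dot e).$$

As $\omega\to0$, uniformly in $\beta$, we have $t_1-\pi/\nu\to0$ and $(a_1,b_1)-e^{\gamma\pi/(2\nu)}(-1,1)\to0$. So $0<-a_1<b_1$ for small $\omega$. The HIGS then stays in the gain mode while $e$ decreases to zero. The state at that zero is $-g_0(1,-1)$, where $g_0=a_1^2/b_1$.

For $\beta=4$ and small $\omega$, we have $g_0>1$. For $\beta=3$, the exit condition is $\tan(\nu t_1/2)=\nu/\omega$, which gives
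$$a_1=\frac{\omega-1}{\omega+1},\qquad b_1=\frac{2-\omega}{2+\omega},\qquad g_0<1.$$
Fix a small rational $\omega$, and let $\beta_*$ be the least $\beta$ with $g_0=1$. Since $\nu^2\le2+4\omega$ and $e^{\sqrt2\pi}>85$, we also obtain $e^{2T_*}>84$.

(b) At a zero of $e$, the HIGS state is zero and $(a,b)$ is a multiple of $(1,-1)$. It therefore suffices to show that $e$ has arbitrarily negative zeros.

Suppose instead that $e>0$ on a negative half-line. By (19), $d$ cannot be positive on an interval longer than $\pi/\nu$ there. So $d(t')=0$ at arbitrarily negative times $t'$. At such a time $\dot e\le\omega e$, since otherwise $\dot d\ge\dot e-\omega e>0$ would make $d$ negative just before $t'$.

Along a free signal, $y=\dot e/e$ obeys $\dot y=-(y+1)(y+2)$, so it cannot increase through $\omega$. By uniqueness, $d=0$ from $t'$ to the end of the half-line. Thus $d=0$ on the whole half-line. Then $|(a,b)|$ grows at least like $e^{|t|}$ in backward time, which is a contradiction. The case $e<0$ is symmetric.

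(c) Extend $e_0$ by zero to negative times. Lemma 1(c) gives $|d_0'|\le c/\omega_0'$ on bounded intervals. By compactness and uniqueness, the solution converges to that of the reduced clock as $\omega_0'\to\infty$, uniformly for $\beta\in[3,4]$. By (4), $e_0$ converges in $C^1$.

Since the limiting zeros are simple, $T$ and $g$ converge as well. For rational $\beta<\beta_*$ we have $g_0<1$, so $g<1$ for all large $\omega_0'$. ∎

**Proof of Lemma 6:**

*An interpreter.* We use one fixed deterministic machine $\mathcal U$ with finitely many infinite binary stacks. A rule of $\mathcal U$ is selected by the control state and the top symbols. It pushes, pops or leaves each stack, and it changes the control state.

Three stacks hold the state and the two tape halves of the simulated machine, coded in blocks of a fixed length. A *table stack* holds $0^n1$, followed by a self-delimiting description of $\mathcal M$ and of the block length, and then by zeros. The other stacks are work stacks. The machine $\mathcal U$ operates in rounds:

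1. It pushes a marker on each work stack. For the rest of the round it ignores whatever lies below these markers.
2. It pops the table stack as far as the end of the description, keeps a copy, and pushes the popped symbols back.
3. It performs one step of the described machine. It halts if that machine halts or a code is invalid.
4. It returns to its initial control state by a *closing rule*, which performs no stack operation.

Whatever the stacks contain, a completed round restores the table stack. With the table of $\mathcal M$, a round takes at most $\ell_n=cn+c(\mathcal M)$ steps, where $c(\mathcal M)$ is computable.

Let $p=\sum_{j\ge1}2\epsilon_j3^{-j}$, where $(\epsilon_j)$ is the content of the table stack. Then $p$ is rational and $0<p\le3^{-n}$. Define $p(\mathcal M)$ by taking the least $n\ge1$ for which $p\,\ell_n\le\frac23$.

*The maps.* Add one *history stack* for each rule. Rule $i$ pushes $1$ on its own history stack and $0$ on all the others. The top symbols of these stacks thus name the last rule used, and so determine the control state.

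Represent each stack by one real coordinate. Its top symbol is $0$ on $[-0.1,0.4]$ and $1$ on $[0.6,1.1]$. Pushing $\epsilon$ is the map $y\mapsto(y+2\epsilon)/3$, and popping $\epsilon$ is its inverse. A push takes $[-0.1,1.1]$ into the interval for the pushed symbol.

Add a timer coordinate $\theta$. Ordinary rules replace $\theta$ by $\theta+p$. Closing rules replace $\theta$ by $\theta/3$, and they replace the table coordinate $\zeta$ by $p+(\zeta-p)/3$. This defines the maps $\varphi_i$.

Let $Q_i$ consist of the points at which the top symbols select rule $i$ and $-0.1\le\theta\le1.1$. Define $Q_i^\circ$ in the same way, using $[0,\frac13]$ and $[\frac23,1]$ for the symbols and $[0,1]$ for the timer. Part (a) follows from the formulas. Part (b) holds because the history stacks identify the rule.

*Runs give orbits.* Encode the initial configuration of a run by points of the middle-third Cantor set, with $\zeta=p$ and $\theta=0$. Closing rules leave $\zeta=p$ unchanged. The timer starts each round in $[0,\frac13]$ and gains at most $\frac23$ during it. So the orbit stays in $\bigcup Q_i^\circ$ while the run continues.

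*Backward orbits give runs.* Consider an orbit $(\xi_k)_{k\le0}$ in $\bigcup Q_i$. Since $p>0$ and the timer is bounded, closing rules occur with bounded gaps. The orbit therefore contains an infinite backward sequence of completed rounds.

Push and pop are exact inverses, so each completed round divides $\zeta-p$ by $3$. Since $\zeta$ is bounded, $\zeta=p$ at the start of every such round. Each of these rounds therefore performs one step of $\mathcal M$.

Over any finite number of rounds, a pushed symbol is read back correctly. Also, each initial stack cell gives the same symbol whenever it is read. The symbols read from the initial contents thus define a configuration of $\mathcal M$ with a run of that length. Hence $\mathcal M$ has arbitrarily long runs and is immortal. ∎
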